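# Minimax Social Choice without Knowing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax estimator is known for every neutral ranking model, but it can only be run by someone who knows the model. We show that this knowledge can be replaced by deciding a small, fixed number of elections together. The elections share an unknown *monotone* model, their ground truths are unrelated, and no ground truth is ever revealed.

Let $I$ be the error exponent of the minimax estimator that knows the model. We give one mechanism for $k$ elections whose risk is within a constant factor of the minimax risk, for every number of agents, under every monotone model with $k>1+e^{2I}$. The threshold does not depend on the number of alternatives, and three elections meet it whenever $I<\frac12\ln2$. It is also sharp: the minimax exponent can be attained for all monotone models with $I\le c$ if and only if $k\ge1+e^{2c}$. Mechanisms that decide elections separately cannot guarantee more than half of this exponent, and generalized outcome scoring rules cannot guarantee any positive fraction of it, even with pooling. For a general neutral model with a unique hardest confusion, adaptation near the model is possible if and only if that confusion is a permutation of order two.

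## 1 Introduction

When a group votes in order to find a correct answer, a voting rule is an estimator, and we would like to use the most accurate one. For two alternatives this asks very little of the designer. In Condorcet's model [7] the majority rule is optimal for every competence $p>1/2$, so nobody needs to know $p$.

With more alternatives the situation changes. Xia [18] proved that the uniformly randomized maximum likelihood estimator (MLE) is minimax for every neutral ranking model. However, different models lead to different rules. An organizer may be confident that agents tend to put better alternatives higher, but will rarely know the probabilities of their mistakes. To use the minimax rule, it seems, one must first learn the model to high accuracy.

We show that this is unnecessary. Suppose that $k$ elections are governed by the same noise, as when a platform poses $k$ ranking tasks of one kind to one population. Each election has its own unknown ground truth. We assume only that the model is neutral and *monotone*: correcting a misordered pair never makes a vote less likely. For $m$ alternatives this family has $m!-1$ free parameters. It contains the Mallows, Plackett–Luce, Thurstone and positional models, and their mixtures.

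Under a known model, the minimax risk with $n$ agents decays with some exponent $I$. Our contributions are three-fold.

First, we define the *compensated likelihood rule* and prove that its risk is at most a constant times the minimax risk whenever $k>1+e^{2I}$ (Theorem 1). Not knowing the model thus costs only a bounded number of additional agents, however small the required error. The constant depends on the model and can be large. For families of models with short descriptions we give an explicit bound (Theorem 2).

Second, we prove matching impossibility results. No mechanism improves on the threshold $1+e^{2I}$, and in particular two elections do not suffice (Theorem 3). Deciding elections separately can double the number of agents required (Proposition 2). The loss is unbounded for every *generalized outcome scoring rule (GOSR)*, a class that includes positional scoring rules, Copeland, maximin, ranked pairs and STV (Theorem 4).

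Third, we identify the reason why finitely many elections can be enough. In a monotone model, the two ground truths that are hardest to distinguish are exchanged by a symmetry. For general neutral models with a unique hardest confusion, such a symmetry is necessary and sufficient (Theorem 5).

### 1.1 Related Work

GOSRs were introduced in [18] as an extension of generalized scoring rules [19]. That paper studies their consistency, and separately the minimaxity of Bayesian estimators, in both cases for a given model. Caragiannis et al. [5, 6] found rules that are consistent for whole families of noise models, and determined sample complexities under the Mallows model. We ask one mechanism to compete with the minimax estimator of every member of a family.

In crowdsourcing, Gao et al. [11] found the exact error exponent of the Dawid–Skene model and showed that plug-in estimators attain it. They allow heterogeneous workers, which we do not. Their adaptation results use a growing number of tasks, while our number of elections is fixed.

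The closest work is in information theory. The idea of dividing each likelihood by the error probability that its model should achieve is due to Feder and Merhav [10]. Our rule is an instance of their competitive minimax test, and Lemma 4 is a standard converse argument in that literature. What we add is the proof that the target can be the full minimax risk, and the exact condition for this. Testing with labelled training sequences was studied by Gutman [12] and by Levitan and Merhav [14]. Boroumand and Guillén i Fàbregas [4] showed that a finite ratio of labelled training data to test data gives the optimal exponents when one of two hypotheses is known. In our problem no distribution is known and no data are labelled. Bell and Kochman [3] point out that equal exponents can conceal a real cost of universality, which is one reason why Theorem 1 compares the risks themselves.

Solving unrelated problems jointly goes back to Robbins [16]. That symmetry can make a nuisance parameter harmless goes back to Stein [17], and Theorem 5 can be read as a large-deviation counterpart of his condition. A Gaussian precedent is differential phase-shift keying, which loses nothing in the exponent with two phases but does lose with more [15].

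## 2 Preliminary

Let $\mathcal C$ be a set of $m\ge3$ alternatives and let $\mathcal L$ be the set of linear orders over $\mathcal C$. A permutation $g$ of $\mathcal C$ acts on $\mathcal L$ by renaming alternatives, and on functions by $(gp)(V)=p(g^{-1}V)$. Products and roots of functions are taken pointwise. Inner products and norms are Euclidean.

A *ranking model* $\pi$ assigns to each ground truth $W\in\mathcal L$ a distribution $\pi_W$ over $\mathcal L$. As in [18], all probabilities are positive.

**Definition 1** *A model $\pi$ is* neutral *if $\pi_{gW}=g\pi_W$ for all $g$ and $W$. It is* monotone *if it is neutral and $\pi_W(V)\ge\pi_W(\tau V)$ whenever $\tau$ exchanges two alternatives on whose order $V$ and $W$ agree. It is* strictly monotone *if these inequalities are strict.*

A neutral model is determined by any one $\pi_W$. Monotonicity is a classical condition, also called being decreasing in transposition [13] or complete consensus [9].

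**Example 1** *The following models are monotone, and so are their mixtures.*

- *The models $\pi_W(V)\propto\varphi^{d(V,W)}$ with $0<\varphi<1$, where $d$ is the Kendall-tau distance (the Mallows model) or Spearman's footrule.*
- *The positional models $\mathcal M_{\vec s}$ of [18], with the top of $W$ as the true winner.*
- *Random utility models in which qualities decrease with the position in $W$ and the noise is i.i.d. with a positive log-concave density. These include Plackett–Luce and Thurstone.*

We fix a nonempty set $J\subseteq\{1,\dots,m-1\}$. The *outcome* $o(W)$ lists the set of the top $i$ alternatives of $W$ for each $i\in J$. Thus $J=\{1\}$ asks for a winner, $J=\{i\}$ for a committee, and the full set $J$ for a ranking.

There are $k$ elections, with ground truths $\vec W=(W_1,\dots,W_k)$. The profile $P_j$ consists of $n$ votes drawn from $\pi_{W_j}$, and all $kn$ votes are independent. A *mechanism* $T$, possibly randomized, maps $\vec P=(P_1,\dots,P_k)$ to $k$ outcomes. We write $o(\vec W)=(o(W_1),\dots,o(W_k))$.

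**Definition 2** *The* risk *and the* error exponent *of $T$ under $\pi$ are*
$$R_n(T,\pi)=\max_{\vec W}\Pr\big(T(\vec P)\ne o(\vec W)\big),\qquad E(T,\pi)=\liminf_{n\to\infty}-\tfrac1n\ln R_n(T,\pi).$$
*The* minimax risk *$R_n^*(\pi)$ is the least risk of a mechanism for a single election, where the mechanism may depend on $\pi$.*

For ranking outcomes, $R_n^*(\pi)$ is the risk of the uniformly randomized MLE [18]. Any other loss that vanishes on correct outcomes and is positive on incorrect ones changes risks only by constant factors. Our comparisons therefore apply to all such losses.

We write $D(q\|p)$ for the Kullback–Leibler divergence, $A(p,p')=\langle\sqrt p,\sqrt{p'}\rangle$ for the *affinity*, and $\operatorname{mid}(p,p')=\sqrt{pp'}/A(p,p')$. Expanding the definitions gives
$$D(q\|p)+D(q\|p')=2D\big(q\,\|\operatorname{mid}(p,p')\big)-2\ln A(p,p').\tag{1}$$

The *type* of a profile is its empirical distribution. By [8, Section 11.1], the probability that $n$ votes from $p$ have a given type $q$ is
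$$\mu_n(q)\,e^{-nD(q\|p)},\qquad\text{where }(n+1)^{-m!}\le\mu_n(q)\le1,\tag{2}$$
and there are at most $(n+1)^{m!}$ types. By Stirling's formula, $\mu_n(q)=O(n^{-(m!-1)/2})$ uniformly over types whose entries are bounded away from zero.

**Definition 3** *Let $\sigma_i^W$ exchange the $i$-th and $(i+1)$-th alternatives of $W$. The* information *of a monotone model is*
$$I(\pi)=\min_{i\in J}\ -\ln A(\pi_W,\sigma_i^W\pi_W).$$
*A mechanism is* adaptive *on a family of models if $E(T,\pi)\ge I(\pi)$ for every member $\pi$.*

By neutrality, $I(\pi)$ does not depend on $W$. Proposition 1 will show that it is the exponent of the minimax risk.

## 3 Compensated Likelihood Rules

For $k\ge3$, let
$$c_k=\tfrac12\ln(k-1),\qquad I_k(\pi)=\min\{I(\pi),c_k\}.$$

**Definition 4 (Compensated likelihood rule)** *For profiles with types $\vec q=(q_1,\dots,q_k)$, let*
$$S(\vec q;\pi,\vec W)=\sum_{j=1}^kD(q_j\|\pi_{W_j})-I_k(\pi).$$
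*The rule $T_k$ chooses $\vec W$ to minimize $\inf_\pi S(\vec q;\pi,\vec W)$, where $\pi$ ranges over all monotone models, and outputs $o(\vec W)$. Ties are broken uniformly at random.*

In words, $T_k$ maximizes the likelihood jointly over the model and the ground truths, after multiplying the likelihood of each model by $e^{nI_k(\pi)}$. Informative models receive a bonus because they are held to a higher standard of accuracy. The rule is anonymous and neutral.

Each infimum is a convex program whose dimension does not depend on $n$. Indeed, write $\pi_W\propto e^\theta$ and $\Lambda(\theta)=\ln\sum_Ve^{\theta(V)}$. Monotonicity is a system of linear inequalities in $\theta$, and $S$ is an affine function of $\theta$ plus
$$(k-1)\Lambda(\theta)+\max\Big\{\Lambda(\theta)-c_k,\ \max_{i\in J}\Lambda\big(\tfrac12(\theta+\sigma_i^W\theta)\big)\Big\}.$$

The analysis must compare explanations of the data that use *different* models. Our first lemma reduces this comparison to a single transposition. It is a form of the composition theorem of Hollander et al. [13], and we include a proof.

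**Lemma 1** *Let $\pi,\pi'$ be monotone and let $W,U\in\mathcal L$. Then $A(\pi_W,\pi'_U)\le A(\pi_W,\pi'_W)$. If $W$ and $U$ have different top-$i$ sets, then $A(\pi_W,\pi'_U)\le A(\pi_W,\sigma_i^W\pi'_W)$.*

**Proof:** Let $\tau$ exchange a pair on which $U$ disagrees with $W$. We call the step from $U$ to $\tau U$ a *correction*. With $x=\sqrt{\pi_W}$ and $y=\sqrt{\pi'_U}$,
$$A(\pi_W,\pi'_{\tau U})-A(\pi_W,\pi'_U)=\sum_V\big(x(V)-x(\tau V)\big)\big(y(\tau V)-y(V)\big),$$
where $V$ ranges over the votes that agree with $W$ on the pair. Both factors are nonnegative, so corrections never decrease the affinity. Since $U$ can be sorted into $W$ by corrections, the first claim follows.

For the second claim, name the alternatives $1,\dots,m$ in the order $W$, and let $X\ne\{1,\dots,i\}$ be the top-$i$ set of $U$. Some $a\in X$ has $a\ge2$ and $a-1\notin X$. Exchanging $a$ and $a-1$ is a correction that lowers the sum of $X$ by one. We repeat this until the sum exceeds $1+\dots+i$ by exactly one, which forces $X=\{1,\dots,i-1,i+1\}$. Sorting within $X$ and within its complement then gives $\sigma_i^WW$. □

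The next inequality is the source of the threshold.

**Lemma 2** *Let $x,y\in\mathbb R^{\mathcal L}$ be nonnegative unit vectors and let $\sigma$ be a permutation of order two. For every real $\kappa>0$,*
$$\langle x,y\rangle^{2\kappa}\,\langle x,\sigma y\rangle^2\ \le\ \max\Big\{\langle x,\sigma x\rangle\langle y,\sigma y\rangle,\ \frac1\kappa\Big\}.$$

**Proof:** Let $\alpha=\langle x,y\rangle$, $\beta=\langle x,\sigma y\rangle$, $B=\langle x,\sigma x\rangle$ and $B'=\langle y,\sigma y\rangle$. Since $\sigma$ is a self-adjoint isometry,
$$\alpha\pm\beta=\tfrac12\langle x\pm\sigma x,\ y\pm\sigma y\rangle .$$
By Cauchy–Schwarz, $(\alpha\pm\beta)^2\le(1\pm B)(1\pm B')$. Adding the two inequalities gives
$$\alpha^2+\beta^2\le1+BB'.$$
Let $M=\max\{BB',1/\kappa\}$ and $u=1-\alpha^2\ge0$. Then $\beta^2\le M+u\le M(1+\kappa u)\le Me^{\kappa u}$, while $\alpha^{2\kappa}\le e^{-\kappa u}$. □

**Lemma 3** *Let $\pi,\pi'$ be monotone and let $o(\vec W)\ne o(\vec U)$. Put $\alpha=A(\pi_W,\pi'_W)$, which does not depend on $W$, and $\gamma=k-1-e^{I_k(\pi)+c_k}$. Then*
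$$\prod_{j=1}^kA(\pi_{W_j},\pi'_{U_j})\ \le\ \alpha^{\gamma}\,e^{-(I_k(\pi)+I_k(\pi'))/2}.$$
*Moreover $\gamma\ge0$, and $\gamma>0$ if $I(\pi)<c_k$.*

**Proof:** The claims about $\gamma$ hold because $e^{2c_k}=k-1$. Choose an election $j$ and $i\in J$ such that $W_j$ and $U_j$ have different top-$i$ sets. Let $\sigma=\sigma_i^{W_j}$, $x=\sqrt{\pi_{W_j}}$ and $y=\sqrt{\pi'_{W_j}}$. By Lemma 1, the product is at most $\alpha^{k-1}\langle x,\sigma y\rangle$.

Now apply Lemma 2 with $\kappa=k-1-\gamma=e^{I_k(\pi)+c_k}$. Both $1/\kappa$ and $\langle x,\sigma x\rangle\langle y,\sigma y\rangle$ are at most $e^{-I_k(\pi)-I_k(\pi')}$. Taking square roots proves the lemma. □

We also need the size of the benchmark. The argument is the usual one for sharp large deviations [1].

**Proposition 1** *Let $\pi$ be monotone and let $I=I(\pi)$. Then $R_n^*(\pi)\le m!\,e^{-nI}$. There is also $a_0>0$ such that every mechanism $T$, for any number of elections, has $R_n(T,\pi)\ge a_0e^{-nI}/\sqrt n$ for all $n\ge1$.*

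**Proof:** Under $W$, the probability that $U$ has at least the likelihood of $W$ is at most $A(\pi_W,\pi_U)^n$, by Markov's inequality for the square root of the likelihood ratio. If $o(U)\ne o(W)$, this is at most $e^{-nI}$ by Lemma 1. A union bound for the MLE gives the first claim.

Let $\sigma=\sigma_i^W$ attain the minimum in Definition 3. Put $p=\pi_W$ and $\lambda=\frac12\ln(p/\sigma p)$. Comparing $(W,W,\dots,W)$ with $(\sigma W,W,\dots,W)$ gives
$$R_n(T,\pi)\ge\frac12\sum_{P\in\mathcal L^n}\min\Big\{\prod_{V\in P}p(V),\prod_{V\in P}(\sigma p)(V)\Big\}=\frac12e^{-nI}\,\mathbb E\,e^{-|Y_n|},$$
where $Y_n$ is a sum of $n$ independent copies of $\lambda(V)$ with $V\sim\operatorname{mid}(p,\sigma p)$. If $I=0$, the bound is $1/2$. Otherwise the summands are bounded, symmetric and nondegenerate. By the Berry–Esseen theorem, a sufficiently large constant $h$ has $\Pr(|Y_n|\le h)\ge n^{-1/2}$ for all large $n$. The bound is positive for the remaining $n$. □

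## 4 Compensated Likelihood Rules as Nearly Minimax Estimators

We now state the main theorem.

**Theorem 1** *Let $k\ge3$ and let $\pi$ be any monotone model.*

*(1) $E(T_k,\pi)\ge\min\{I(\pi),\frac12\ln(k-1)\}$.*

*(2) If $k>1+e^{2I(\pi)}$, then there is a constant $a=a(\pi,k)$ such that*
$$R_n(T_k,\pi)\le a\,R_n^*(\pi)\qquad\text{for all }n\ge1.$$

**Proof:** Fix $\vec W$ and write $F(\vec q)=S(\vec q;\pi,\vec W)$. Call a tuple of types *bad* if $T_k$ outputs something other than $o(\vec W)$ on it with positive probability. By (2), the error probability is at most
$$e^{-nI_k(\pi)}\sum_{\vec q\text{ bad}}e^{-nF(\vec q)}\prod_j\mu_n(q_j).\tag{3}$$

Let $\vec q$ be bad. There is $\vec U$ with $o(\vec U)\ne o(\vec W)$ such that, for every $\varepsilon>0$, some monotone $\pi'$ has $S(\vec q;\pi',\vec U)\le F(\vec q)+2\varepsilon$. Put $\rho'_j=\operatorname{mid}(\pi_{W_j},\pi'_{U_j})$, and let $\alpha,\gamma$ be as in Lemma 3. By (1) and that lemma,
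$$F(\vec q)+\varepsilon\ \ge\ \frac{F(\vec q)+S(\vec q;\pi',\vec U)}2\ \ge\ \sum_jD(q_j\|\rho'_j)+\gamma\ln\frac1\alpha.\tag{4}$$

**Part (1) of the theorem.** By (4), $F\ge0$ on bad tuples. The sum in (3) therefore has polynomially many terms, each at most one.

**Part (2) of the theorem.** Here $I_k(\pi)=I(\pi)$ and $\gamma>0$. If $I(\pi)=0$, then $R_n^*(\pi)\ge1/2$ and the claim is trivial, so we assume $I(\pi)>0$. By Proposition 1, it suffices to show that the sum in (3) is $O(n^{-1/2})$.

We first show that $F$ can be small on a bad tuple only near finitely many points. Let $\mathcal Q$ be the finite set of tuples $\vec\rho$ with $\rho_j=\operatorname{mid}(\pi_{W_j},\pi_{U_j})$, where $o(\vec U)\ne o(\vec W)$. For a fixed positive vector $x$, the map $y\mapsto xy/\langle x,y\rangle$ is Lipschitz on nonnegative unit vectors, because $\langle x,y\rangle\ge\min_Vx(V)$. Also,
$$\big\|\sqrt{\pi_{U_j}}-\sqrt{\pi'_{U_j}}\big\|^2=2(1-\alpha)\le2\ln(1/\alpha).$$
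Hence $\|\rho'_j-\rho_j\|^2\le b\ln(1/\alpha)$, where $b$ depends only on $\pi$. Pinsker's inequality gives $\|q_j-\rho'_j\|^2\le2D(q_j\|\rho'_j)$. We insert these two bounds in (4), use the triangle inequality, and let $\varepsilon\to0$. This gives a constant $\eta=\eta(\pi,k)>0$ such that
$$F(\vec q)\ge\eta\operatorname{dist}(\vec q,\mathcal Q)^2\qquad\text{for every bad }\vec q.\tag{5}$$

We now evaluate the sum. As coordinates we use all but one entry of each $q_j$. Tuples of types then lie in $\frac1n\mathbb Z^d$, where $d=k(m!-1)$. On the interior of its domain, $F$ is smooth and its only critical point is $(\pi_{W_1},\dots,\pi_{W_k})$. This point is not in $\mathcal Q$, since $o(U_j)\ne o(W_j)$ implies $A(\pi_{W_j},\pi_{U_j})\le e^{-I(\pi)}<1$.

Consequently each $\vec\rho\in\mathcal Q$ is the center of a closed box in the interior on which some fixed partial derivative of $F$ has absolute value at least $\zeta>0$. We take the box so small that $\vec\rho$ is the nearest point of $\mathcal Q$ throughout it. By (5), bad tuples outside all boxes contribute $e^{-\Omega(n)}$ to the sum.

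On bad tuples inside the box of $\vec\rho$, we have $\prod_j\mu_n(q_j)=O(n^{-d/2})$ and
$$e^{-nF(\vec q)}\le e^{-nF(\vec q)/2}\cdot e^{-n\eta\|\vec q-\vec\rho\|^2/2}.$$
Along each lattice line in the direction of the chosen derivative, $nF$ is monotone with steps of size at least $\zeta$. It is also nonnegative on bad tuples. So the first factor sums to at most $1/(1-e^{-\zeta/2})$ over the bad tuples on the line. We bound the second factor by keeping only the other $d-1$ coordinates. Its sum over all lines is then a Gaussian sum of size $O(n^{(d-1)/2})$. Each box thus contributes $O(n^{-1/2})$, as required. □

The proof gives $R_n(T_k,\pi)=O(e^{-nI(\pi)}/\sqrt n)$. Combining this with Proposition 1, we obtain the following corollary.

**Corollary 1** *If $\pi$ is monotone, $I(\pi)>0$ and $k>1+e^{2I(\pi)}$, then there is an integer $h$ such that $R_{n+h}(T_k,\pi)\le R_n^*(\pi)$ for all $n$.*

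**Example 2** *In the Mallows model, $e^{2I}=(1+\varphi)^2/(4\varphi)$ for every $m$ and $J$. Three elections suffice when $\varphi>3-2\sqrt2\approx0.172$. This covers agents who order neighboring alternatives correctly up to $85\%$ of the time. Four elections cover $90\%$, and ten cover $97\%$. The rule is not told that the model is a Mallows model.*

The constant in Theorem 1 reflects a search over $m!-1$ parameters. If the plausible models have short descriptions, the penalization method of Barron and Cover [2] gives an explicit bound.

**Theorem 2** *Let $k\ge3$, and let $\mathcal F$ be a countable family of monotone models with lengths $\ell(\pi)$ such that $\sum_{\pi\in\mathcal F}e^{-\ell(\pi)}\le1$. Let $T$ minimize $S(\vec q;\pi,\vec W)+2\ell(\pi)/n$ over $\pi\in\mathcal F$ and $\vec W$, and output $o(\vec W)$. Then for all $\pi\in\mathcal F$ and all $n$,*
$$R_n(T,\pi)\le(m!)^k\,e^{\ell(\pi)-nI_k(\pi)}.$$

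**Proof:** The minimum exists, because $S\ge-c_k$ and only finitely many lengths lie below any bound. Let $L$ be the likelihood of the true pair $(\pi,\vec W)$, and let $L'$ be that of a pair $(\pi',\vec U)$ with a wrong outcome. The latter pair can be chosen only if
$$\sqrt{L'/L}\ \ge\ e^{n(I_k(\pi)-I_k(\pi'))/2+\ell(\pi')-\ell(\pi)}.$$
By Lemma 3, $\mathbb E\sqrt{L'/L}\le e^{-n(I_k(\pi)+I_k(\pi'))/2}$. By Markov's inequality, the event has probability at most $e^{\ell(\pi)-\ell(\pi')-nI_k(\pi)}$. We sum over $\pi'$ and $\vec U$. □

Thus, if $I(\pi)>0$ and $k\ge1+e^{2I(\pi)}$, then $\big(\ln(1/\delta)+\ell(\pi)+k\ln m!\big)/I(\pi)$ agents suffice for risk $\delta$.

We next prove that the threshold cannot be improved. The tool is that no mechanism can serve two conflicting explanations of the same types.

**Lemma 4** *Let $T$ be a mechanism, let $\pi,\pi'$ be models, and let $o(\vec W)\ne o(\vec U)$. For any distributions $q_1,\dots,q_k$, at least one of the following holds:*
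$$E(T,\pi)\le\sum_jD(q_j\|\pi_{W_j}),\qquad E(T,\pi')\le\sum_jD(q_j\|\pi'_{U_j}).$$

**Proof:** Choose types that converge to $\vec q$ as $n\to\infty$. Conditional on these types, the profiles have the same uniform distribution under both explanations. Under at least one explanation, $T$ therefore errs with conditional probability at least $1/2$. The same explanation has this property for infinitely many $n$, and (2) gives its inequality. □

**Theorem 3** *Let $k\ge1$.*

*(1) If $c>0$ and $k<1+e^{2c}$, then no mechanism is adaptive on the monotone models with $I\le c$.*

*(2) Let $\pi$ be strictly monotone, with a unique minimizer $i$ in Definition 3. If $k<1+e^{I(\pi)}$, and in particular if $k\le2$, then no mechanism is adaptive on a neighborhood of $\pi$.*

**Proof:** We start with a criterion that is used in both parts. Let $\pi$ be strictly monotone with unique minimizer $i$. Fix $W$ and put
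$$\sigma=\sigma_i^W,\quad p=\pi_W,\quad x=\sqrt p,\quad B=\langle x,\sigma x\rangle,\quad r=\operatorname{mid}(p,\sigma p),\quad\lambda=\tfrac12\ln(p/\sigma p).$$
Then $B=e^{-I(\pi)}$, $p=Bre^\lambda$, $\sigma r=r$ and $\sigma\lambda=-\lambda$. Let $\psi=\lambda\cdot\sigma x$. We claim that no mechanism is adaptive on a neighborhood of $\pi$ if some vector $z$ satisfies
$$\langle z,x\rangle=\langle z,\psi\rangle=0,\qquad Q(z):=(k-1)\|z\|^2+\frac{\langle z,\sigma z\rangle}B-\frac{\langle z,\sigma x\rangle^2}{B^2}<0.\tag{6}$$

Let $h=z/x$, so that $\mathbb E_ph=0$, and let $h_\pm=(h\pm\sigma h)/2$. Define the distributions $p_\varepsilon\propto pe^{\varepsilon h}$ and $q_\varepsilon\propto re^{\varepsilon h_-}$. Note that $\sigma q_\varepsilon=q_{-\varepsilon}$. For small $|\varepsilon|$, the neutral model $\pi^\varepsilon$ with $\pi^\varepsilon_W=p_\varepsilon$ is monotone and has $I(\pi^\varepsilon)=-\ln A(p_\varepsilon,\sigma p_\varepsilon)$. Substitution gives
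$$\begin{aligned}G(\varepsilon)&:=D(q_\varepsilon\|p_\varepsilon)+(k-1)D(p\|p_\varepsilon)-I(\pi^\varepsilon)\\&=(k-1)\ln\mathbb E_pe^{\varepsilon h}-\ln\mathbb E_re^{\varepsilon h_-}+\ln\mathbb E_re^{\varepsilon h_+}-\varepsilon\,\mathbb E_{q_\varepsilon}h_+-\mathbb E_{q_\varepsilon}\lambda.\end{aligned}$$
The function $\mathbb E_{q_\varepsilon}h_+$ is even in $\varepsilon$. The function $\mathbb E_{q_\varepsilon}\lambda$ is odd, and its derivative at zero is $\mathbb E_r[h\lambda]=\langle z,\psi\rangle/B=0$. Therefore
$$G(\varepsilon)=\frac{\varepsilon^2}2\Big((k-1)\mathbb E_ph^2+\mathbb E_r[h_+^2-h_-^2]-(\mathbb E_rh)^2\Big)+O(|\varepsilon|^3)=\frac{\varepsilon^2}2Q(z)+O(|\varepsilon|^3),$$
where we used $h_+^2-h_-^2=h\cdot\sigma h$. So $G(\varepsilon)$ and $G(-\varepsilon)$ are both negative for small $\varepsilon>0$.

Apply Lemma 4 to $\vec q=(q_\varepsilon,p,\dots,p)$. The first explanation is $\pi^\varepsilon$ with $(W,W,\dots,W)$, and the second is $\pi^{-\varepsilon}$ with $(\sigma W,W,\dots,W)$. Since $D(q_\varepsilon\|\sigma p_{-\varepsilon})=D(q_{-\varepsilon}\|p_{-\varepsilon})$, the two bounds are $I(\pi^{\pm\varepsilon})+G(\pm\varepsilon)$. This proves the claim.

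**Part (2) of the theorem.** The vectors with $\sigma z=-z$ form a space of dimension $m!/2\ge3$. It contains a nonzero $z$ orthogonal to $x$ and $\psi$. This $z$ has $\langle z,\sigma x\rangle=-\langle z,x\rangle=0$, so $Q(z)=(k-1-1/B)\|z\|^2<0$.

**Part (1) of the theorem.** The vector $z_0=\sigma x-Bx$ is orthogonal to $x$. We have $\|z_0\|^2=\langle z_0,\sigma x\rangle=1-B^2$ and $\langle z_0,\sigma z_0\rangle=-B(1-B^2)$. Hence
$$Q(z_0)=(1-B^2)(k-1-B^{-2}).$$
Let $z$ be the projection of $z_0$ onto the orthogonal complement of $\psi$. Since $\langle\psi,x\rangle=B\,\mathbb E_r\lambda=0$, the vector $z$ satisfies both equations in (6). Moreover,
$$\|z-z_0\|=\frac{|\langle z_0,\psi\rangle|}{\|\psi\|}=\frac{|\mathbb E_p\lambda|}{\sqrt{\mathbb E_p\lambda^2}}.\tag{7}$$
It remains to construct models with a suitable $B$ for which (7) is small.

Choose $B_0\in(e^{-c},1)$ with $k-1<B_0^{-2}$, and $t\in(0,1)$ with $2\sqrt t/(1+t)=B_0$. Fix $i\in J$ and $\sigma=\sigma_i^W$. For small $\eta>0$, let $\xi=\eta^{\binom m2-1}$. Give each vote $V$ the weight $\eta^{\mathrm{Kendall}(V,W)}$, with two exceptions: $\sigma W$ has weight $t$, and the reverse $\overline W$ of $W$ has weight $\xi e^{-1/\xi}$. Let $p$ be proportional to these weights. For small $\eta$, a vote at larger distance from $W$ has strictly smaller weight, so the model is strictly monotone.

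As $\eta\to0$, the distribution $p$ concentrates on $\{W,\sigma W\}$. Thus $B\to B_0$, while the affinities for the other adjacent transpositions tend to zero. So $i$ is the unique minimizer and $I(\pi)<c$ for small $\eta$.

The value of $|\lambda|$ is $\frac12\ln(1/t)$ on $\{W,\sigma W\}$. It is $1/(2\xi)$ on $\{\overline W,\sigma\overline W\}$, which has probability $\Theta(\xi)$. It is $\frac12\ln(1/\eta)$ on the remaining votes, which have probability $O(\eta)$. Hence $\mathbb E_p|\lambda|=O(1)$ and $\mathbb E_p\lambda^2\to\infty$. By (7), $Q(z)\to(1-B_0^2)(k-1-B_0^{-2})<0$, so (6) holds for small $\eta$. □

Theorems 1 and 3 together determine the number of elections exactly.

**Corollary 2** *For any $m\ge3$, any $J$ and any $c>0$, some mechanism for $k$ elections is adaptive on all monotone models with $I\le c$ if and only if $k\ge1+e^{2c}$.*

The next two results show what is lost by conventional mechanisms. Both use models of arbitrarily small information, for which $T_3$ is within a constant factor of the minimax risk.

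**Proposition 2** *For every single-election mechanism $T$ and every $\delta>0$, there is a monotone model with $0<I(\pi)<\delta$ and $E(T,\pi)\le(\frac12+\delta)I(\pi)$.*

**Proof:** Fix $W$, $i\in J$ and $\sigma=\sigma_i^W$. Choose numbers $t_a$, $a\in\mathcal C$, that strictly decrease along $W$, except that they are equal on the pair exchanged by $\sigma$. Let $\rho(V)\propto\exp(-\sum_at_a\operatorname{pos}_V(a))$, where $\operatorname{pos}_V(a)$ is the position of $a$ in $V$. Then $\sigma\rho=\rho$, and the monotonicity inequalities for all other pairs are strict.

Take distinct votes $V_1,V_2$ that agree with $W$ on the pair exchanged by $\sigma$, and let $u_l=(\mathbf 1_{V_l}-\mathbf 1_{\sigma V_l})/\sqrt2$. The vectors $\sqrt\rho,u_1,u_2$ are orthonormal. Define
$$\sqrt{\pi^l_W}=\sqrt{1-\varepsilon^2}\sqrt\rho+\varepsilon u_l,\qquad\sqrt q=\sqrt{1-\varepsilon^2/2}\,\sqrt\rho+\tfrac\varepsilon2(u_1-u_2).$$
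For small $\varepsilon>0$, both models are monotone and have information $-\ln(1-2\varepsilon^2)\sim2\varepsilon^2$. When $q$ and $p$ tend to $\rho$, we have $D(q\|p)\sim2\|\sqrt q-\sqrt p\|^2$. So $D(q\|\pi^1_W)$ and $D(q\|\pi^2_{\sigma W})$ are both asymptotic to $\varepsilon^2$. The proposition follows from Lemma 4. □

Recall that a GOSR adds up a score vector in $\mathbb R^K$ for each vote, and then decides from the preorder of the $K$ totals [18]. We allow it to pool elections. A *GOSR for $k$ elections* has functions $f_j:\mathcal L\to\mathbb R^K$, and its output is determined by the preorder of the components of $\sum_j\sum_{V\in P_j}f_j(V)$. Running an ordinary GOSR on each election is a special case.

**Theorem 4** *For every $k$, every GOSR $T$ for $k$ elections and every $\delta>0$, there is a monotone model with $0<I(\pi)<\delta$ and $E(T,\pi)<\delta I(\pi)$.*

**Proof:** Fix $W$ and $i\in J$. Let $\sigma=\sigma_i^W$, and let $\tau$ be $\sigma_{i-1}^W$ or $\sigma_{i+1}^W$. We write $[p_1,p_2,p_3,p_4]$ for the distribution with these masses on $W,\sigma W,\tau W,\sigma\tau W$. Correcting a pair of $\sigma\tau W$ gives $\sigma W$ or $\tau W$, and correcting either of these gives $W$. So the monotonicity inequalities hold whenever $p_2$ and $p_3$ lie in $[p_4,p_1]$. For small $s,t>0$, define
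$$\pi_W=\big[\tfrac{1-s}2,\tfrac{1-s}2,s,0\big],\qquad\pi'_W=\big[\tfrac{1-s+t}2,\tfrac{1-s-t}2,\tfrac s2,\tfrac s2\big],\qquad q=\big[\tfrac{1-s-t}2,\tfrac{1-s+t}2,s,0\big].$$
The zero probabilities in the models will be removed at the end. In both models the information is attained at $\sigma$ and tends to zero with $s$ and $t$. Direct calculation gives
$$I(\pi)\ge s,\qquad D(q\|\pi_W)\le\frac{t^2}{1-s},\qquad I(\pi')\ge\frac{t^2}2,\qquad D(q\|\pi'_{\sigma W})=s\ln2.$$

Suppose that all $k$ profiles have type $q$. The difference between two components of the total score is $n$ times an affine function of $(s,t)$. There are finitely many such functions. For sufficiently small $\eta>0$, each has constant sign on the region $0<t<\eta$, $0<s<\eta t$. So $T$ gives the same output at all rational points of this region. There are two cases, and in each we apply (2) along those $n$ for which $q$ is a type.

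**Case 1:** The output is not $o(W,\dots,W)$. Then $E(T,\pi)\le kD(q\|\pi_W)$. Taking $s=t^{3/2}$ and letting $t\to0$ through rational squares gives $E(T,\pi)/I(\pi)\to0$.

**Case 2:** The output is $o(W,\dots,W)$. It is then wrong for $(\sigma W,\dots,\sigma W)$, so $E(T,\pi')\le kD(q\|\pi'_{\sigma W})$. Taking $s=t^3$ gives $E(T,\pi')/I(\pi')\to0$.

Finally, with $s,t$ fixed, we mix the chosen model with a small amount of the uniform distribution. This makes it positive and preserves monotonicity. The same argument bounds its exponent, and the divergence and the information change by arbitrarily little. □

## 5 Adaptive Estimators for Neutral Ranking Models

In this section we drop monotonicity and let the outcome be the whole ranking. We ask near which neutral models finitely many elections can replace exact knowledge of the model.

The *Chernoff information* of positive distributions $p,p'$ is
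$$\operatorname{Ch}(p,p')=\max_{0\le a\le1}d_a(p,p'),\qquad d_a(p,p')=-\ln\sum_Vp(V)^{1-a}p'(V)^a.$$
We use the following standard facts [8, Section 11.9]. Every $q$ satisfies $(1-a)D(q\|p)+aD(q\|p')\ge d_a(p,p')$. If $p\ne p'$, then $d_a$ is concave in $a$ and positive on $(0,1)$, and its maximizer $a$ lies in $(0,1)$. For this $a$, the distribution $r\propto p^{1-a}(p')^a$ has $D(r\|p)=D(r\|p')=\operatorname{Ch}(p,p')$.

For a neutral model, fix $W$ and define
$$I(\pi)=\min_{g\ne\mathrm{id}}\operatorname{Ch}(\pi_W,g\pi_W).$$
This is the exponent of the minimax risk, by Lemma 4 and a union bound for the MLE. It therefore agrees with Definition 3 on monotone models, and we define adaptivity as before. A permutation that attains the minimum is called *closest*. If $g$ is closest, then so is $g^{-1}$. Changing $W$ conjugates the closest permutations, so their orders do not depend on $W$.

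**Theorem 5** *Let $\pi$ be neutral with $I(\pi)>0$. Neighborhoods are taken among all neutral models.*

*(1) If every closest permutation has order two, then for each $k>1+e^{2I(\pi)}$ some mechanism for $k$ elections is adaptive on a neighborhood of $\pi$.*

*(2) If the closest permutations are exactly $g$ and $g^{-1}$, and $g\ne g^{-1}$, then no mechanism for any number of elections is adaptive on a neighborhood of $\pi$.*

**Proof: Part (1) of the theorem.** For a neutral model $\pi'$, let
$$\mathcal B(\pi',\vec W)=\Big\{\vec q:\sum_jD(q_j\|\pi'_{W_j})<I(\pi')\Big\}.$$
We show that $\mathcal B(\pi',\vec W)$ and $\mathcal B(\pi'',\vec U)$ are disjoint whenever $\vec W\ne\vec U$ and $\pi',\pi''$ lie in a small neighborhood of $\pi$. A mechanism can then output $\vec W$ on the union of the sets $\mathcal B(\pi',\vec W)$, and by (2) it is adaptive. There are finitely many pairs $(\vec W,\vec U)$, so we may treat them one at a time.

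**Case 1:** The tuples differ only in election $j$, and $\operatorname{Ch}(\pi_{W_j},\pi_{U_j})=I(\pi)$. Then $U_j=\sigma W_j$ for some $\sigma$ of order two. For any $p$, the function $d_a(p,\sigma p)$ is symmetric about $a=1/2$, so $A(p,\sigma p)=e^{-\operatorname{Ch}(p,\sigma p)}$. Near $\pi$ we also have $1/(k-1)\le e^{-I(\pi')-I(\pi'')}$. Neutrality and Lemma 2 with $\kappa=k-1$ give
$$\prod_lA(\pi'_{W_l},\pi''_{U_l})^2\le e^{-I(\pi')-I(\pi'')}.$$
By (1), the two sums of divergences add up to at least $I(\pi')+I(\pi'')$ at every $\vec q$. So the sets are disjoint.

**Case 2:** Otherwise, choose $j$ with $W_j\ne U_j$, and let $a$ maximize $d_a(\pi_{W_j},\pi_{U_j})$. Then $\sum_ld_a(\pi_{W_l},\pi_{U_l})>I(\pi)$, because either the $j$-th term already exceeds $I(\pi)$, or it equals $I(\pi)$ and another term is positive. By continuity, $\sum_ld_a(\pi'_{W_l},\pi''_{U_l})>\max\{I(\pi'),I(\pi'')\}$ near $\pi$. The left side is a lower bound on a convex combination of the two sums of divergences. So the sets are again disjoint.

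**Part (2) of the theorem.** Let $p=\pi_W$ and $I=I(\pi)$. Let $a$ and $r\propto p^{1-a}(gp)^a$ be as above.

We first show that $gr\ne r$. Let $u=\ln(gp)-\ln p$, which is nonzero. If $gr=r$, then $(1-a)u+a\,gu=0$. Comparing norms gives $a=1/2$, so $u+gu=0$, that is, $g^2p=p$. Since $I>0$, this forces $g^2=\mathrm{id}$, a contradiction.

Hence there is a function $h$ with $\langle r,h-gh\rangle=1$. By adding a constant, we may assume $\mathbb E_ph=0$. Let $\pi^\varepsilon$ be the neutral model with $\pi^\varepsilon_W=p_\varepsilon=p(1+\varepsilon h)$. For small $|\varepsilon|$, its closest permutations are still $g$ and $g^{-1}$. Up to terms of order $\varepsilon^2$,
$$\begin{aligned}D(r\|p_\varepsilon)&=I-\varepsilon\langle r,h\rangle,\\D(r\|gp_\varepsilon)&=I-\varepsilon\langle r,gh\rangle,\\I(\pi^\varepsilon)\ge d_a(p_\varepsilon,gp_\varepsilon)&=I-\varepsilon\langle r,(1-a)h+a\,gh\rangle,\end{aligned}$$
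and $D(p\|p_\varepsilon)=O(\varepsilon^2)$. For fixed $k$ it follows that
$$\begin{aligned}D(r\|p_\varepsilon)+(k-1)D(p\|p_\varepsilon)&\le I(\pi^\varepsilon)-a\varepsilon+O(\varepsilon^2),\\D(r\|gp_{-\varepsilon})+(k-1)D(p\|p_{-\varepsilon})&\le I(\pi^{-\varepsilon})-(1-a)\varepsilon+O(\varepsilon^2).\end{aligned}$$
Apply Lemma 4 to $\vec q=(r,p,\dots,p)$, with $(W,W,\dots,W)$ under $\pi^\varepsilon$ and $(gW,W,\dots,W)$ under $\pi^{-\varepsilon}$. For every small $\varepsilon>0$, any mechanism misses the minimax exponent on one of these two models. □

**Corollary 3** *Let $\pi$ be neutral with $I(\pi)>0$, and suppose that its closest permutation $g$ is unique up to inversion. Some mechanism for finitely many elections is adaptive near $\pi$ if and only if $g$ has order two.*

Both possibilities occur. Start from a positive distribution whose symmetries are generated by a transposition, or by a $3$-cycle, and perturb it slightly to remove the symmetry.

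## 6 Future Work

We have not determined the best constant in Theorem 1 or its dependence on $m$. The rule $T_k$ solves convex programs with $m!$ variables, and it would be useful to obtain a similar guarantee from a rule that is practical for many alternatives. Our elections share exactly the same model, and a natural next case is a common noise pattern whose strength varies between elections. Finally, for $k<1+e^{2c}$, the largest fraction of the minimax exponent that can be guaranteed on all monotone models with $I\le c$ remains open.
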